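# A Hölder threshold for the golden ratio algorithm for monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinh proved that the golden ratio algorithm converges for pseudomonotone equilibrium problems under a Lipschitz-type condition, and left open what happens without it. In every infinite-dimensional real Hilbert space we construct a monotone problem that satisfies all the other assumptions of his theorem and whose bifunction is $\frac12$-Hölder continuous on bounded sets. From an open set of starting points, the iterates stay away from the unique solution for *every* sequence of positive step sizes. The exponent $\frac12$ is sharp among continuous monotone problems that satisfy a growth condition away from a finite-dimensional subspace. This condition holds for our example and for every solvable finite-dimensional problem. In that class, for any exponent above $\frac12$, a linesearch over pairs of iterations gives strong convergence.

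## 1. Introduction

Equilibrium problems include convex minimization, variational inequalities and saddle point problems. The extragradient method for them [10] solves two strongly convex programs per iteration. Vinh [13] reduced this to one program by adapting Malitsky's golden ratio algorithm [6]. He proved weak convergence for pseudomonotone bifunctions that satisfy Mastroeni's Lipschitz-type condition [7]. He removed that condition only for strongly pseudomonotone problems, using a subgradient variant, and in his conclusions he left its removal in general for further study.

Later work has concentrated on the parameters. Hieu, Strodiot and Muu [5] and Yin, Liu and Yang [14] gave adaptive step sizes that do not use the Lipschitz-type constants, but they still assume the condition. For finite-dimensional variational inequalities, adaptive rules cover locally Lipschitz operators [1, 6, 12]. The closest negative result known to us is due to Soe, Tam and Vetrivel [12]: if the golden ratio is replaced by a parameter $c\ge3$, a planar rotation defeats every constant step size. Linesearch extragradient methods need no Lipschitz-type condition [10], which suggests that a good step size rule might also suffice here.

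**Question.** *How far can the Lipschitz-type condition be weakened in the golden ratio algorithm if the step sizes may be chosen in any way?*

We answer this for continuous monotone problems satisfying condition (F) of Section 2, a growth condition away from a finite-dimensional subspace.

- With Hölder exponent $\frac12$, there is an infinite-dimensional problem in this class, with an open set of starting points, for which no positive step sizes lead to the solution (Theorem 3.1). This excludes constant, diminishing, adaptive and linesearch rules, even rules that know the whole problem.
- With any exponent above $\frac12$, one explicit rule gives strong convergence from every starting point (Theorem 4.1).

Section 2 collects the assumptions. Section 3 contains the example and Section 4 the convergence theorem. Section 5 treats nonsmooth saddle point problems.

## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$. The equilibrium problem asks for a point of
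$$\operatorname{Sol}(C,f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$
The bifunction is *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

Put $\varphi=\frac{1+\sqrt5}2$, $\beta=1/\varphi=0.618\ldots$ and $h=1-\beta=\beta^2$. Given $x^0,y^1\in C$ and step sizes $\lambda_k>0$, the golden ratio algorithm is
$$x^k=\beta x^{k-1}+hy^k,\qquad y^{k+1}=\operatorname*{argmin}_{w\in C}\Big\{\lambda_kf(y^k,w)+\tfrac12\|w-x^k\|^2\Big\},\qquad k\ge1.\tag{2.1}$$
Theorem 3.1 of [13] gives weak convergence, for a small constant step size, under the following conditions.

- **(A1)** $f$ vanishes on the diagonal.
- **(A2)** $f$ is pseudomonotone.
- **(A3)** If $z^k\rightharpoonup z$ and $\limsup_kf(z^k,y)\ge0$ for every $y\in C$, then $z$ is a solution.
- **(A4)** Each $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable.
- **(A5)** $f(x,y)+f(y,w)\ge f(x,w)-c_1\|x-y\|^2-c_2\|y-w\|^2$ on $C$, for some $c_1,c_2>0$.
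- **(A6)** $C$ has an interior point, or each $f(x,\cdot)$ has a point of continuity in $C$.
- **(A7)** $\limsup_kf(x^k,y^k)\ge0$ for bounded sequences with $\|x^k-y^k\|\to0$.
- **(A8)** A solution exists.

We use two further conditions, where $0<\alpha\le1$.

- **(H$_\alpha$)** For each bounded $B\subset C$ there is $c>0$ such that
$$f(y,w)\ge f(x,w)-c\|x-y\|^\alpha-c\|y-w\|^2\qquad\forall x,y,w\in B.$$
- **(F)** There are $z\in\operatorname{Sol}(C,f)$ and a finite-dimensional subspace $V$ such that $\operatorname{dist}(y^k,V)\to0$ for every bounded sequence $\{y^k\}\subset C$ with $f(y^k,z)\to0$.

**Remark 2.1.** Condition (H$_\alpha$) holds if $f$ is $\alpha$-Hölder continuous on bounded sets. Condition (A5) implies (H$_1$) whenever $f(x,y)\le c\|x-y\|$ on bounded sets. Condition (F) holds for every solvable problem that is finite-dimensional or strongly pseudomonotone.

**Lemma 2.1** (Nowak [9]; Benyamini and Sternfeld [3]). *In an infinite-dimensional Hilbert space there is a Lipschitz map from the closed unit ball onto the unit sphere that fixes every point of the sphere.*

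## 3. A monotone problem on which all step sizes fail

Every infinite-dimensional real Hilbert space can be written as $\mathbb R^2\times E$. We denote the norm of $\mathbb R^2$ by $|\cdot|$.

**Theorem 3.1.** *Let $C=H=\mathbb R^2\times E$, where $E$ is an infinite-dimensional real Hilbert space. There is a monotone bifunction $f$ with the following properties.*

1. *It is $\frac12$-Hölder continuous on bounded sets, satisfies (A1)–(A4), (A6)–(A8) and (F), and has $\operatorname{Sol}(C,f)=\{0\}$.*
2. *Let $x^0=y^1=(u,s)$ with $2\le|u|\le4$ and $\|s\|\le1$, and let $\{\lambda_k\}$ be any positive sequence. Then the $\mathbb R^2$-components of all the iterates $x^k,y^k$ in (2.1) have norm at least $\frac12$. In particular, no subsequence converges weakly to the solution.*

### 3.1. The construction

On the unit disc of $\mathbb R^2$ the problem will be a slow rotation. There the algorithm moves inward through two consecutive steps of comparable size. A tangential step of length $t$ leaves the unit circle by a distance of order $t^2$. Hölder exponent $\frac12$ allows the next convex program to change by order $t$, which is enough to push the second step outward. The variable in $E$ makes this change compatible with monotonicity.

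Fix a unit vector $e\in E$, and let $S$ be the unit sphere of $E$.

**Lemma 3.1.** *There is a Lipschitz map $D:S\to S$ such that $\langle D(b),b\rangle\le-\frac12$ and $\langle D(b),e\rangle\le\frac{\sqrt3}2$ for all $b\in S$.*

*Proof.* Orthogonal projection onto $e^\perp$ maps the cap $\{b\in S:\langle b,e\rangle\ge\frac{\sqrt3}2\}$ onto a ball and is bi-Lipschitz there. Lemma 2.1 therefore gives a Lipschitz retraction $R$ of the cap onto its rim. Extend $R$ by the identity outside the cap. The extension is Lipschitz along great circles, hence on $S$. It moves points by at most $60^\circ$, so $D(b)=R(-b)$ has the required properties. ∎

Throughout this section, $\delta>0$ is a sufficiently small absolute constant. For $\Lambda,s\in E$ and $\rho\in\mathbb R$, define
$$\psi_\Lambda(s)=\min_{0\le\theta\le1}\Big\{\|s-\theta\Lambda\|-\tfrac\theta4\|\Lambda\|\Big\},\qquad N(\rho,s)=\max\Big\{\delta\rho,\tfrac1{24}\|s\|\Big\},$$
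$$G_\Lambda(\rho,s)=\psi_\Lambda\big(s-N(\rho,s)e\big)+2N(\rho,s).$$
We write $[a]_+=\max\{a,0\}$.

**Lemma 3.2.** *The function $G_\Lambda(\rho,s)$ is convex in $(\rho,s)$, nondecreasing in $\rho$ and Lipschitz in $(\Lambda,\rho,s)$. Moreover:*

1. *If $(a,p)\in\partial G_\Lambda(\rho,s)$, then $0\le a\le3\delta$, and $a=0$ when $\delta\rho<\frac1{24}\|s\|$.*
2. *$\max\{-\|s\|,\ \|s\|+\delta[\rho]_+-2\|\Lambda\|\}\le G_\Lambda(\rho,s)\le G_0(\rho,s)$.*
3. *$G_\Lambda(0,0)=0$ and $G_\Lambda(0,\Lambda)\le-\frac18\|\Lambda\|$.*
4. *If $G_\Lambda(\rho,s)\le0$ and $\langle\Lambda,e\rangle\le\frac{\sqrt3}2\|\Lambda\|$, then $\|s-me\|\ge m/4$ for all $m\ge0$.*

*Proof.* The function $\psi_\Lambda$ is convex, as a partial minimum of a jointly convex function. It is $1$-Lipschitz in $s$ and $\frac54$-Lipschitz in $\Lambda$. Thus $\psi_\Lambda(s-Ne)+2N$ is convex in $(N,s)$, with slope in $N$ between $1$ and $3$. This proves the first sentence and (1), and gives
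$$\psi_\Lambda(s)+N\le G_\Lambda(\rho,s)\le\psi_\Lambda(s)+3N.$$
Statements (2) and (3) now follow from $\|s\|-2\|\Lambda\|\le\psi_\Lambda(s)\le\|s\|$, $\psi_\Lambda(0)=0$ and $\psi_\Lambda(\Lambda)\le-\frac14\|\Lambda\|$.

In (4) we have $\psi_\Lambda(s)\le0$. So either $s=0$, or the angle between $s$ and $\Lambda$ is at most $\arcsin\frac14<15^\circ$. In the latter case the angle between $s$ and $e$ exceeds $15^\circ$, and the claim follows. ∎

Let $\sigma_0=\frac1{100}$. For $x=(u,s)\in H$, put $r=|u|-1$ and
$$v(x)=s-N(r,s)e,\qquad \ell(x)=\min\Big\{\sigma_0,\sqrt{[r]_+},\sqrt{\|v(x)\|/\delta}\Big\},$$
$$\Lambda(x)=\ell(x)D\Big(\frac{v(x)}{\|v(x)\|}\Big),\qquad g(x)=G_0(r,s)+\delta^2[r-2]_+,$$
with $\Lambda(x)=0$ if $v(x)=0$. The function $g$ is convex and Lipschitz. It satisfies $g(u,s)\ge\|s\|$, and $g(u,0)=0$ for $|u|\le1$. Next define
$$M_\Lambda(\rho,\tau,s)=\max\Big\{G_\Lambda(\rho,s),\ -\delta^2\|\Lambda\|\rho-\tfrac{\|\Lambda\|}{32},\ \delta^2(\tau-2.6)-\tfrac{\|\Lambda\|}{32}\Big\}+\delta^2[\rho-2]_+.\tag{3.1}$$
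The second entry of the maximum produces the outward push. The third entry and the last term keep very large steps under control.

Let $J$ be the rotation of $\mathbb R^2$ by $90^\circ$, and put $\hat u=u/\max\{\frac12,|u|\}$. For $x=(u,s)$ and $w=(u',s')$, the bifunction is
$$f(x,w)=-\delta^4\langle Ju,u'\rangle+M_{\Lambda(x)}\big(\langle\hat u,u'\rangle-1,\ \langle J\hat u,u'\rangle,\ s'\big)-g(x).\tag{3.2}$$

**Lemma 3.3.** *The bifunction (3.2) is monotone and satisfies part (1) of Theorem 3.1.*

*Proof.* Put $r'=|u'|-1$. The arguments $\rho,\tau$ of $M$ in (3.2) satisfy $\rho\le r'$, $-\rho\le r'+2$ and $\tau\le r'+1$. The last two entries of the maximum are therefore at most $\delta[r']_+\le G_0(r',s')$. By Lemma 3.2, the first entry is also at most $G_0(r',s')$. Hence
$$f(x,w)\le-\delta^4\langle Ju,u'\rangle+g(w)-g(x).\tag{3.3}$$
The right side is antisymmetric, so $f$ is monotone.

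Lemma 3.1 gives $\|v(x)-\theta\Lambda(x)\|\ge\|v(x)\|+\frac\theta2\|\Lambda(x)\|$. Therefore $\psi_{\Lambda(x)}(v(x))=\|v(x)\|$. The numbers $\langle\hat u,u\rangle-1$ and $r$ are either equal or both negative. Thus (3.3) is an equality at $w=x$, which proves (A1).

The functions $f(x,\cdot)$ are convex and Lipschitz, uniformly for bounded $x$. This gives (A4), (A6) and (A7).

The map $v$ is Lipschitz and $\ell$ is $\frac12$-Hölder. Let $L$ be the Lipschitz constant of $D$. For two points with $v_1,v_2\ne0$,
$$\|\Lambda_1-\Lambda_2\|\le|\ell_1-\ell_2|+2\ell_2\min\Big\{1,\frac{L\|v_1-v_2\|}{\|v_2\|}\Big\}\le|\ell_1-\ell_2|+2\sqrt{L\|v_1-v_2\|/\delta}.$$
If some $v_i=0$, then $\|\Lambda_1-\Lambda_2\|=|\ell_1-\ell_2|$. So $\Lambda$, and hence $f$, is $\frac12$-Hölder on bounded sets.

Since $\Lambda(0)=0$, $g(0)=0$ and $M_0\ge0$, the origin is a solution. Suppose that $z^k\rightharpoonup z=(u,s)$ as in (A3). By (3.3) and the weak lower semicontinuity of $g$,
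$$\|s\|\le g(z)\le-\delta^4\langle Ju,u'\rangle\qquad\text{whenever }|u'|\le1.$$
Hence $z=0$. This proves (A3) and, for constant sequences, uniqueness of the solution. Finally, (3.3) gives $f((u,s),0)\le-\|s\|$, so (F) holds with $V=\mathbb R^2\times\{0\}$. ∎

### 3.2. Nonconvergence analysis

For $u\in\mathbb R^2$, put
$$Q(u)=|u|^2-1,\qquad\sigma(u)=\min\big\{\sigma_0,\sqrt{[Q(u)]_+}\big\}.$$
Consider $x=(u,s)$ and $y=(u_y,s_y)$ with $|u_y|\ge\frac12$. Let $(n,\tau)$ be the coordinates of $u$ in the orthonormal basis $(\hat u_y,J\hat u_y)$. Write $\rho=n-1$, $Q=Q(u)$, $\sigma=\sigma(u)$ and $\Lambda=\Lambda(y)$.

We call $(x,y)$ *aligned* if $4|\tau||u|^4\le\sigma$. We call it *admissible* if:

- **(I1)** $1<|u|\le4$, $\ \frac12\le|u_y|\le4$, $\ n\ge0$ and $|\tau|\le2.5$;
- **(I2)** $\|\Lambda\|\le4\sigma$ and $\|s\|\le100\sigma$;
- **(I3)** the pair is aligned, or $|\tau|\le1250\|\Lambda\|$.

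**Lemma 3.4.** *Let $(x,y)$ be admissible and $\lambda>0$. Put*
$$y'=\operatorname*{argmin}_{w\in H}\Big\{\lambda f(y,w)+\tfrac12\|w-x\|^2\Big\},\qquad\bar x=\beta x+hy'.$$
*Then $(\bar x,y')$ is admissible.*

*Proof.* All constants in $O(\cdot)$, and the positive constants denoted by $c$, are absolute and independent of $\delta$.

Write $y'=(u',s')$ and $\bar x=(\bar u,\bar s)$. In the basis $(\hat u_y,J\hat u_y)$, let
$$u'=(n',\tau')=(1+\rho',\tau+t),\qquad\bar u=(\bar n,\tau+ht),\qquad\bar n=\beta n+hn'.$$
Let $Q',\sigma'$ and $\bar Q,\bar\sigma$ be the values of $Q,\sigma$ at $u'$ and $\bar u$.

Admissibility and the identity $Q=\rho(2+\rho)+\tau^2$ give
$$\tau=O(\sigma),\qquad\rho=O(\sigma^2),\qquad\|\Lambda\|\ge c\sigma\ \text{ if $(x,y)$ is not aligned}.\tag{3.4}$$
Considering $\rho\ge\sigma_0^2$ and $\rho<\sigma_0^2$ separately, we also get
$$2\rho+\tau^2\ge0.99\sigma^2\qquad\text{if }\rho\ge0.\tag{3.5}$$
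For an aligned pair, $|\tau|\le\sigma/4$. Then $\rho>0$, and (3.5) gives $2\rho\ge0.92\sigma^2$.

**Step 1: Optimality conditions.** By the subdifferential rule for a maximum,
$$\rho'=\rho-\lambda_1a+\lambda_2\delta^2\|\Lambda\|-\lambda\delta^2\vartheta,\qquad t=\lambda\delta^4|u_y|-\lambda_3\delta^2,\qquad s'=s-\lambda_1p.\tag{3.6}$$
Here $(a,p)\in\partial G_\Lambda(\rho',s')$, and $\vartheta\in[0,1]$ is a subgradient of $[\,\cdot-2]_+$ at $\rho'$. Within this proof, $\lambda_1,\lambda_2,\lambda_3$ are nonnegative multipliers with sum $\lambda$. We have $\lambda_i>0$ only if the $i$th entry in (3.1) attains the maximum.

If $\rho'<0$, then $a=\vartheta=0$. If $\rho'>2$, then $\vartheta=1$. Consequently,
$$\rho'\ge\min\{\rho,0\},\qquad\text{and}\qquad\rho'\le\rho-0.99\lambda\delta^2\ \text{ if }\rho'>2.\tag{3.7}$$
In particular, $-1\le\rho'\le3$. If $\lambda_3>0$, comparison of the last two entries gives $\tau'\ge2.57>\tau$. So $t\ge0$ in all cases, and
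$$0\le t\le4\lambda\delta^4,\qquad\lambda_3\le4\delta^2\lambda.\tag{3.8}$$
Put $G'=G_\Lambda(\rho',s')$. Comparison of the first two entries gives
$$\lambda_1>0\ \Rightarrow\ G'\ge-\tfrac1{30}\|\Lambda\|,\qquad\lambda_2>0\ \Rightarrow\ G'\le-\tfrac1{40}\|\Lambda\|.\tag{3.9}$$

**Step 2: The component in $E$.** We claim that
$$\|s'\|>25\sigma\quad\Rightarrow\quad\lambda_2=0,\quad a=0,\quad\|s'\|\le\|s\|-\lambda/4.\tag{3.10}$$
Indeed, Lemma 3.2(2) then gives $G'\ge\frac12\|s'\|>0$. Hence $\lambda_2=0$, $\lambda_1\ge\lambda/2$ and $\rho'\le\rho=O(\sigma^2)$. By Lemma 3.2(1), $a=0$. The subgradient inequality tested at $(0,0)$ gives $\langle p,s'\rangle\ge\frac12\|s'\|$. Since $s=s'+\lambda_1p$, the claim follows.

Using (3.6) and (3.7), we obtain in all cases
$$\|s'\|\le100\sigma,\qquad\lambda_1\|p\|=O(\sigma),\qquad\lambda_1a\le O(\sigma)+\lambda\delta^2.\tag{3.11}$$

**Step 3: Long steps.** Call the step *long* if $\lambda\ge\sigma/\delta^3$, and *short* otherwise. A short step has $t\le4\delta\sigma$.

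Suppose that $\lambda_1>0$, and put $m=G'+\frac18\|\Lambda\|$. The subgradient inequality tested at $(0,\Lambda)$, together with (3.9), gives
$$a[\rho']_++\|p\|\big(\|s'\|+\|\Lambda\|\big)\ge m\ge\tfrac1{11}\|\Lambda\|.\tag{3.12}$$
By Lemma 3.2(2),
$$\delta[\rho']_++\|s'\|+\|\Lambda\|\le m+3\|\Lambda\|\le34m.$$
If $m>0$, it follows that $\max\{a/\delta,\|p\|\}\ge\frac1{34}$. Then (3.11) gives $\lambda_1=O(\sigma/\delta+\lambda\delta)$. If $m=0$, then $\Lambda=0$ and $G'=0$, so the first two entries in (3.1) both attain the maximum.

For a long step, we conclude that $\lambda_2\ge\lambda/2$ except possibly in this last case. In either case the second entry attains the maximum. Hence
$$G'\le0\quad\text{and}\quad\tau'\le2.61\qquad\text{for every long step}.\tag{3.13}$$

Now let the step be long and the pair not aligned. Then $\|\Lambda\|\ge c\sigma$ and $\lambda_2\ge\lambda/2$. By (3.9) and Lemma 3.2(2), $\|s'\|\ge c\sigma$. If $a>0$, Lemma 3.2(1) gives $\rho'\ge c\sigma/\delta$. If $a=0$ and $\rho'<2$, then $\rho'=\rho+\lambda_2\delta^2\|\Lambda\|\ge c\sigma^2/\delta$. Therefore
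$$\rho'\ge\min\{2,c\sigma^2/\delta\}\qquad\text{for a long step from a pair that is not aligned}.\tag{3.14}$$
Together with (3.7), this shows that every long step has $n'\ge1$.

**Step 4: Verification of (I1).** For both kinds of step, $|\tau'|\le2.61$. If $\rho'\le2$, then $|u'|^2\le9+2.61^2<16$. If $\rho'>2$, then (3.7) and (3.8) give
$$|u'|^2-|u|^2\le-5\lambda\delta^2+6t\le0.$$
Thus $|u'|\le4$ and $|\bar u|\le4$. We next prove
$$\bar\sigma\ge0.74\sigma,\qquad\sigma'\le4\bar\sigma,\qquad|u'|\ge\tfrac12,\qquad\langle\bar u,u'\rangle\ge0.\tag{3.15}$$
We shall use the elementary bounds
$$\bar Q\ge2\beta\rho+2h\rho'+(\tau+ht)^2,\qquad\langle\bar u,u'\rangle=\bar nn'+\beta\tau\tau'+h\tau'^2\ge\bar nn'-\tfrac14\tau^2.\tag{3.16}$$

*Case (a): $\rho'\ge2$.* Here $n'\ge3$ and $\bar n\ge3h>1.1$. So $\bar\sigma=\sigma'=\sigma_0$, and (3.15) follows from (3.16).

*Case (b): a short step.* Each of $\tau'^2$, $\tau\tau'$ and $(\tau+ht)^2$ equals $\tau^2+O(\delta)\sigma^2$. If $n\le1$, then $n'\ge n$ and $\bar n\ge n$. If $n>1$, then $n'\ge1$, and (3.5) and (3.16) apply. In both situations,
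$$\bar Q\ge0.6\sigma^2,\qquad|u'|\ge1,\qquad\langle u,u'\rangle\ge1-O(\delta)\sigma^2.$$
The identity
$$\bar Q=\beta^2Q+h^2Q'+2\beta h(\langle u,u'\rangle-1)$$
then gives $\bar Q\ge h^2Q'$. These inequalities imply (3.15).

*Case (c): a long step with $\rho'<2$.* Use $2\rho\ge0.92\sigma^2$ if the pair is aligned, and (3.4) and (3.14) otherwise. In both situations $|\tau|\le1$, $\rho'\ge0$, and (3.16) gives
$$\bar Q\ge\max\{0.56\sigma^2,\tau^2\}+h\rho'+(\tau+ht)^2.$$
Since $h\tau'=(\tau+ht)-\beta\tau$, the Cauchy–Schwarz inequality yields
$$Q'\le4\rho'+10\big(\tau^2+(\tau+ht)^2\big)\le16\bar Q.$$
Also $\bar nn'\ge h>\frac14\tau^2$. This proves (3.15) in the last case.

Let $\tilde\tau$ be the second coordinate of $\bar u$ in the new basis $(\hat u',J\hat u')$. Then
$$|\tilde\tau|=\beta\,\frac{|n\tau'-n'\tau|}{|u'|}\le\beta|u|<2.5.\tag{3.17}$$
Together with (3.15), this proves (I1) for $(\bar x,y')$.

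**Step 5: Verification of (I2).** By the definition of $\ell$, we have $\|\Lambda(y')\|\le\sigma'\le4\bar\sigma$. If $\|s'\|\le25\sigma$, then
$$\|\bar s\|\le(100\beta+25h)\sigma\le74\sigma\le100\bar\sigma.$$
Otherwise (3.10) gives $\|\bar s\|\le100\sigma-h\lambda/4$. If $\rho'\ge2$, then $\bar\sigma=\sigma_0\ge\sigma$. If $\rho'<2$, then $\rho'=\rho$ by (3.6) and (3.10). So $\bar Q\ge\sigma^2-2t|\tau|$, and hence $\bar\sigma\ge\sigma-O(\delta^4)\lambda$. In both situations $\|\bar s\|\le100\bar\sigma$.

**Step 6: Verification of (I3).** If $G'\le0$, Lemma 3.2(4) gives
$$\|v(y')\|\ge\tfrac\delta4\,[|u'|-1]_+\ge\tfrac\delta{20}[Q']_+,$$
and so $\|\Lambda(y')\|\ge\sigma'/5$. The second alternative of (I3) therefore holds if
$$G'\le0\quad\text{and}\quad|\tilde\tau|\le250\sigma'.\tag{3.18}$$
By (3.17), the last inequality is automatic when $\sigma'=\sigma_0$. We assume that (3.18) fails and show that the new pair is aligned.

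Suppose first that the step is long. By (3.13), we must have $\sigma'<\sigma_0$, so $\sigma'^2=Q'\ge2\rho'+\tau'^2$. From (3.17),
$$250\sigma'<|\tilde\tau|\le\beta|\tau|+2.5\sigma'.$$
Thus $|\tilde\tau|\le0.63|\tau|$ and $\sigma'<|\tau|$. By (3.4) and (3.14), the latter is possible only if $(x,y)$ is aligned. Then $\sigma'<\sigma$, so $|\bar u|\le|u|$. Hence $4|\tilde\tau||\bar u|^4\le0.63\sigma\le\bar\sigma$.

Suppose now that the step is short. Then (3.17) gives
$$|\tilde\tau|\le\beta|\tau|\frac{|n-n'|}{|u'|}+O(\delta)\sigma.\tag{3.19}$$
If $n'>n$, then $\lambda_2>0$. So $G'\le0$ and $\sigma'<\sigma_0$. Since $Q'\ge Q+(n'-n)^2-O(\delta)\sigma^2$, we get $n'-n\le\sigma'$ and $\sigma\le2\sigma'$. Then (3.19) gives $|\tilde\tau|\le4\sigma'$, contrary to the failure of (3.18). Hence $n'\le n$, and three cases remain.

*The pair $(x,y)$ is not aligned.* Here $\|\Lambda\|\ge c\sigma$ and $a[\rho']_+=O(\delta)\sigma$. If $\lambda_1>0$, then (3.12) gives $\|p\|\ge c$. So $\lambda_1=O(\sigma)$ by (3.11). If $\vartheta>0$, then $\sigma'=\sigma_0$, which forces $G'>0$, $\lambda_2=0$ and $\lambda\le2\lambda_1$. Thus (3.6) gives $n-n'=O(\delta)$. By (3.19), $\tilde\tau=O(\delta)\sigma$, and the new pair is aligned.

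*The pair is aligned and $n\le2n'$.* Since $|\bar u|\le|u|+O(\delta)$, inequality (3.19) gives
$$4|\tilde\tau||\bar u|^4\le(\beta+O(\delta))\sigma\le\bar\sigma.$$

*The pair is aligned and $n>2n'$.* Since $n'\ge1$, we have $\bar n>1.6$ and $\bar\sigma=\sigma_0\ge\sigma$. Also $(n-n')/|u'|\le3$ and
$$|\bar u|\le(\beta+h/2)n+|\tau|+t\le0.82|u|.$$
Therefore $4|\tilde\tau||\bar u|^4\le(3\beta\cdot0.82^4+O(\delta))\sigma\le0.85\sigma\le\bar\sigma$. ∎

*Proof of Theorem 3.1.* Part (1) is Lemma 3.3. For the starting points in part (2), we have $x^1=y^1$, $\tau=0$ and $\sigma=\sigma_0$, so $(x^1,y^1)$ is admissible. By Lemma 3.4, every pair $(x^k,y^k)$ is admissible, whatever the step sizes. Part (2) follows from (I1). ∎

**Remark 3.1.** The continuity of $D$ was used only to obtain the Hölder continuity of $f$. For $E=\mathbb R^2$, take $D(b)=-b$ unless $-b$ lies within $30^\circ$ of $e$, and in that case let $D(b)$ be an endpoint of that arc. This gives a monotone problem in $\mathbb R^4$ with all the properties in Theorem 3.1 except Hölder continuity. Thus (A5) cannot simply be deleted from [13, Theorem 3.1], even in dimension four and with arbitrary step sizes.

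## 4. Strong convergence for exponents above $\frac12$

In this section $f$ is continuous and monotone on $C\times C$, each $f(x,\cdot)$ is convex, and (A1), (F) and (H$_\alpha$) hold for some $\alpha\in(\frac12,1]$. Taking $w=y$ and $w=x$ in (H$_\alpha$) shows that, on bounded sets,
$$|f(x,y)|\le c\|x-y\|^{1/2}.\tag{4.1}$$

### 4.1. The algorithm

Write $d^i=y^{i+1}-x^i$. By (2.1), $y^i-x^i=\beta d^{i-1}$ and $y^{i+1}-y^i=d^i-\beta d^{i-1}$.

**Algorithm 4.1** (Golden ratio algorithm with a linesearch over two iterations).

**Initialization:** Choose $x^0,y^1\in C$ and set $k=1$.

**Iterative Step:** For $\mu=1,\frac12,\frac14,\ldots$, compute iterations $k$ and $k+1$ of (2.1) with $\lambda_k=\lambda_{k+1}=\mu$. Accept the first trial for which
$$T_k(\mu):=\sum_{i=k}^{k+1}\Big(2\mu f(y^i,y^{i+1})+\tfrac32\|d^i\|^2\Big)\ge-k^{-5/4}.\tag{4.2}$$
Replace $k$ by $k+2$ and repeat.

**Remark 4.1.** The rule uses neither $\alpha$ nor any constant of the problem, but rejected trials cost additional convex programs. The additive tolerance is in the spirit of Nesterov's universal gradient method [8].

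### 4.2. Convergence analysis

**Lemma 4.1.** *Each linesearch terminates. For every solution $z$, the sequence $\|x^k-z\|$ converges, and*
$$\sum_k\|d^k\|^2<\infty,\qquad\sum_k\lambda_k|f(y^k,z)|<\infty,\qquad\sum_k\lambda_k=\infty.$$

*Proof.* By (4.1) and convexity, $f(y,w)\ge-c(1+\|w-y\|)$ for $y$ in a bounded set and all $w\in C$. Compare the objective in (2.1) at its minimizer with its value at $x^k$. This shows that the trial points are bounded, uniformly for $\mu\le1$ and for $(x^k,y^k)$ in a bounded set. Then (4.1) and Young's inequality give
$$T_k(\mu)\ge-K\big(\mu^{4/3}+\mu\|d^{k-1}\|^{1/2}\big),\tag{4.3}$$
where $K$ depends only on that bounded set. Hence the linesearch terminates.

Strong convexity of the program in (2.1) gives, for $w\in C$,
$$\|y^{i+1}-w\|^2\le\|x^i-w\|^2-\|d^i\|^2+2\lambda_i\big(f(y^i,w)-f(y^i,y^{i+1})\big).\tag{4.4}$$
Moreover,
$$\|x^{i+1}-w\|^2=\beta\|x^i-w\|^2+h\|y^{i+1}-w\|^2-\beta h\|d^i\|^2.$$
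Since $1+\beta=\varphi$, the test (4.2) yields, for odd $k$,
$$\|x^{k+2}-w\|^2\le\|x^k-w\|^2+h\sum_{i=k}^{k+1}\Big(2\lambda_if(y^i,w)-\big(\varphi-\tfrac32\big)\|d^i\|^2\Big)+hk^{-5/4}.\tag{4.5}$$
Take $w=z$, so that $f(y^i,z)\le0$. Summation shows that the first two series converge and that $\|x^k-z\|$ converges along odd $k$. As $d^k\to0$, it converges along all $k$.

The iterates are thus bounded, so $K$ can be chosen independently of $k$. If $k$ is odd and $\lambda_k<1$, the trial $2\lambda_k$ was rejected. Then (4.3) gives
$$k^{-5/4}\le2K\big(2\lambda_k+\|d^{k-1}\|^2\big)^{5/4}.$$
Hence $1/k=O(\lambda_k+\|d^{k-1}\|^2)$ for all odd $k$, which proves $\sum\lambda_k=\infty$. ∎

The next proof passes from the iterates to limit curves, as in Benaïm and Hirsch [2]. It also uses the observation of Dafermos and Slemrod [4] that a contraction semigroup acts isometrically on its limit sets. We prove directly the facts that we need.

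**Theorem 4.1.** *Let $f$ be continuous, monotone and convex in its second variable. Assume (A1), (F) and (H$_\alpha$) with $\frac12<\alpha\le1$. For any $x^0,y^1\in C$, the sequences generated by Algorithm 4.1 converge strongly to a point of $\operatorname{Sol}(C,f)$.*

*Proof.* By Lemma 4.1, it suffices to find a solution that is a strong cluster point of $\{y^k\}$. Let $z$ and $V$ be as in (F).

Suppose that $\lambda_k$ is bounded away from zero along a subsequence. There $f(y^k,z)\to0$, so by (F) a further subsequence converges to some $p\in C$. Passing to the limit in (4.4) shows that $p$ is a solution. We may therefore assume that $\lambda_k\to0$.

**Step 1: Limit curves.** Put $t_k=h\sum_{i<k}\lambda_i$, and let $X(t)=y^k$ for $t_k\le t<t_{k+1}$. Summing (4.5) gives, for $a\le b$,
$$\|X(b)-w\|^2\le\|X(a)-w\|^2+2\int_a^bf(X(t),w)\,dt+o(1).$$
The error tends to zero as $a\to\infty$, uniformly in $b$ and in bounded $w\in C$. Taking $w=X(a)$, we get
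$$\|X(b)-X(a)\|^2\le c(b-a)+o(1).\tag{4.6}$$

We claim that $\operatorname{dist}(X(t),V)\to0$. Otherwise, by (4.6), this distance is bounded away from zero on infinitely many disjoint intervals of equal length. By (F), so is $|f(X(t),z)|$. This contradicts Lemma 4.1.

By (4.6) and the Arzelà–Ascoli argument, a subsequence of the translates $X(j+\cdot)$ converges locally uniformly to a continuous curve $Z:\mathbb R\to C\cap V$. Its values lie in the compact set of strong cluster points of $\{y^k\}$, and
$$\|Z(b)-w\|^2\le\|Z(a)-w\|^2+2\int_a^bf(Z(t),w)\,dt\qquad(a\le b,\ w\in C).\tag{4.7}$$

**Step 2: A smooth limit curve.** Let $Z_1,Z_2$ be continuous curves satisfying (4.7). Applying (4.7) to each in turn, the increment of $\|Z_1-Z_2\|^2$ over $[t,t+\varepsilon]$ is at most
$$2\int_t^{t+\varepsilon}\big(f(Z_1(r),Z_2(t+\varepsilon))+f(Z_2(r),Z_1(t))\big)\,dr.$$
By continuity and monotonicity, this is at most $o(\varepsilon)$. Hence $\|Z_1-Z_2\|$ is nonincreasing. In particular, $\|Z(t+a)-Z(t)\|$ has a limit as $t\to\infty$, for every $a$.

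Let $Y$ be a locally uniform limit of a subsequence of $Z(j+\cdot)$ as $j\to\infty$. Then $Y$ satisfies (4.7), its values are cluster points, and $\|Y(t+a)-Y(t)\|$ does not depend on $t$. The maps $Y(t)\mapsto Y(t+a)$ are therefore well-defined isometries of the range of $Y$. They extend uniquely to a continuous one-parameter group of affine isometries of its finite-dimensional affine hull. Such a group is smooth, so $Y$ is smooth.

Differentiating (4.7) gives
$$f(Y(t),w)\ge-\langle Y'(t),w-Y(t)\rangle\qquad\forall w\in C.\tag{4.8}$$
Put $p=Y(0)$ and $v=Y'(0)$. If $v=0$, then $p$ is a solution and the proof is finished. Suppose that $v\ne0$.

Differentiating $\|Y(t+\mu)-Y(t)\|^2$ at $t=0$ gives $\langle Y'(\mu)-v,Y(\mu)-p\rangle=0$. By monotonicity and (4.8),
$$f(p,Y(\mu))\le-f(Y(\mu),p)\le-\langle v,Y(\mu)-p\rangle.\tag{4.9}$$
Now apply (H$_\alpha$) to the points $Y(t)$, $y$ and $y+\theta(w-y)$, where $0<\theta\le1$. With convexity and (4.8), this gives, for $0\le t\le1$ and bounded $y,w\in C$,
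$$f(y,w)\ge-\langle Y'(t),w-y\rangle-\frac c\theta\|y-Y(t)\|^\alpha-c\theta\|w-y\|^2.\tag{4.10}$$

**Step 3: A fixed step size passes the test.** Let $k\to\infty$ through odd indices along which $x^k,y^k\to p$. Fix a small $\mu\in\{1,\frac12,\frac14,\ldots\}$. In this step $y^{k+1},y^{k+2},d^k,d^{k+1}$ denote the trial values for $\mu$.

Use (4.10) with $t=0$, letting first $k\to\infty$ and then $\theta\to0$. We obtain $f(y^k,w)\ge-\langle v,w-p\rangle-o(1)$, uniformly for bounded $w$. Hence
$$\mu f(y^k,w)+\tfrac12\|w-x^k\|^2\ge\tfrac12\|w-p-\mu v\|^2-\tfrac12\mu^2\|v\|^2-o(1).$$
By (4.9) and continuity, the reverse inequality holds at $w=Y(\mu)$ up to $o(1)$. Since $y^{k+1}$ minimizes the left side,
$$\limsup_k\|y^{k+1}-p-\mu v\|\le\|Y(\mu)-p-\mu v\|=O(\mu^2).$$
Thus, for all large $k$ in the subsequence,
$$d^k=\mu v+O(\mu^2),\qquad\|y^{k+1}-Y(\mu)\|=O(\mu^2),$$
with constants independent of $\mu$. The first summand of $T_k(\mu)$ is therefore at least $-\frac12\mu^2\|v\|^2-O(\mu^3)$.

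For the second summand, use (4.10) with $t=\mu$, $\theta=1$, $y=y^{k+1}$ and $w=y^{k+2}$. Since $w-y=d^{k+1}-\beta d^k$, that summand is at least
$$2\beta\mu^2\|v\|^2+\big(\tfrac32-4c\mu\big)\|d^{k+1}\|^2-2\mu\|Y'(\mu)\|\,\|d^{k+1}\|-O(\mu^{1+2\alpha}).$$
Minimizing over $\|d^{k+1}\|$ and adding the two bounds, we find
$$T_k(\mu)\ge\big(2\beta-\tfrac23-\tfrac12\big)\mu^2\|v\|^2-O(\mu^{1+2\alpha}).$$
Now $2\beta>\frac76$ and $1+2\alpha>2$. So for a sufficiently small fixed $\mu$, the test (4.2) holds for infinitely many odd $k$. For these indices $\lambda_k\ge\mu$, contrary to $\lambda_k\to0$. Hence $v=0$, and $p$ is a solution. ∎

The two theorems together identify the threshold.

**Corollary 4.1.** *Let $0<\alpha\le1$. Consider all problems in real Hilbert spaces whose bifunction is continuous, monotone and convex in its second variable, and satisfies (A1), (F) and (H$_\alpha$). The following are equivalent.*

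1. *For each such problem and all $x^0,y^1\in C$, some positive step sizes make (2.1) converge weakly to a solution.*
2. *For each such problem and all $x^0,y^1\in C$, Algorithm 4.1 converges strongly to a solution.*
3. *$\alpha>\frac12$.*

*Proof.* Theorem 4.1 gives (3) ⇒ (2), and (2) ⇒ (1) is immediate. The example of Theorem 3.1 satisfies (H$_\alpha$) for every $\alpha\le\frac12$, so (1) ⇒ (3). ∎

## 5. Application to saddle point problems

Theorem 4.1 covers convex–concave games in which the coupling of the two players is nonsmooth.

**Corollary 5.1.** *Let $L:\mathbb R^m\times\mathbb R^n\to\mathbb R$ be convex–concave. Let $C=C_1\times C_2$ be a product of nonempty closed convex sets on which $L$ has a saddle point. Then Algorithm 4.1, applied to*
$$f\big((u,v),(u',v')\big)=L(u',v)-L(u,v'),$$
*converges to a saddle point of $L$ on $C$.*

*Proof.* The bifunction is antisymmetric and convex in its second variable, and its solutions are the saddle points. A finite convex–concave function on $\mathbb R^m\times\mathbb R^n$ is Lipschitz on bounded sets [11, Theorem 35.1]. So $f$ is continuous and satisfies (H$_1$). Condition (F) holds with $V=\mathbb R^{m+n}$, and Theorem 4.1 applies. ∎

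## 6. Conclusions

No step size rule can make up for deleting the Lipschitz-type condition from the weak convergence theorem of [13]. For continuous monotone problems satisfying (F), that condition can be replaced by (H$_\alpha$) exactly when $\alpha>\frac12$.

Two questions remain open. Our Hölder continuous example is infinite-dimensional, and we do not know whether the exponent $\frac12$ is also sharp in finite dimensions. We also do not know whether Theorem 4.1 extends to pseudomonotone bifunctions or, with weak convergence, to problems without (F).

## References

[1] A. Alacaoglu, A. Böhm, Y. Malitsky, Beyond the golden ratio for variational inequality algorithms, *J. Mach. Learn. Res.* 24(172) (2023), 1–33.

[2] M. Benaïm, M. W. Hirsch, Asymptotic pseudotrajectories and chain recurrent flows, with applications, *J. Dynam. Differential Equations* 8 (1996), 141–176.

[3] Y. Benyamini, Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, *Proc. Amer. Math. Soc.* 88 (1983), 439–445.

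[4] C. M. Dafermos, M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, *J. Funct. Anal.* 13 (1973), 97–106.

[5] D. V. Hieu, J. J. Strodiot, L. D. Muu, Modified golden ratio algorithms for solving equilibrium problems, arXiv:1907.04013.

[6] Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.* 184 (2020), 383–410.

[7] G. Mastroeni, On auxiliary principle for equilibrium problems, in *Equilibrium Problems and Variational Models*, Kluwer, 2003, 289–298.

[8] Yu. Nesterov, Universal gradient methods for convex optimization problems, *Math. Program.* 152 (2015), 381–404.

[9] B. Nowak, On the Lipschitzian retraction of the unit ball in infinite-dimensional Banach spaces onto its boundary, *Bull. Acad. Polon. Sci. Sér. Sci. Math.* 27 (1979), 861–864.

[10] T. D. Quoc, L. D. Muu, V. H. Nguyen, Extragradient algorithms extended to equilibrium problems, *Optimization* 57 (2008), 749–776.

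[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[12] S. Soe, M. K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, arXiv:2610.34975.

[13] N. T. Vinh, Golden ratio algorithms for solving equilibrium problems in Hilbert spaces, arXiv:1804.01829.

[14] L. Yin, H. Liu, J. Yang, Modified golden ratio algorithms for pseudomonotone equilibrium problems and variational inequalities, *Appl. Math.* 67 (2022), 273–296.
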